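\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\dg}{\operatorname{div}_\gamma}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\it #1}}

\begin{document}
\title{Almost Straight, Yet Out of Reach: A Sharp Computational Threshold for Two-Step Rectified Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rectified flow (RF) straightens a generative ODE by fitting a second velocity field to the pairs produced by the first. For strongly log-concave data, $e^{4\pi}$ is known to be the sharp bound on the condition number $\kappa$ that guarantees a straight second flow, provided the second regression is solved exactly. We show that the same number decides whether this regression can be solved efficiently. The first flow is computable in polynomial time for every fixed $\kappa$, and so is the second if $\kappa\le e^{4\pi}$. For every $\kappa>e^{4\pi}$, we construct targets in $\R^d$ whose optimal reflow loss is at most $d^{-c}$, while any procedure using $2^{d^c}$ samples and gradient queries has loss at least $d^c$. This bound is unconditional.

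If one-way functions exist, then above the threshold there are also targets whose first flow has polynomial-size circuits, while every polynomial-size circuit misses the second velocity field by $d^{1-\eta}$ in mean square, for any fixed $\eta>0$. Finally, above the threshold, $2^{d^c}$ samples and queries cannot distinguish a straightness defect below $d^{-c}$ from one above $d^c$.
\end{abstract}

\noindent\textbf{Keywords:} rectified flows; log-concave distributions; computational thresholds; one-way functions.

\section{Introduction}

Flow-based generative models turn Gaussian noise into data by integrating an ODE \cite{lipman,liu}, and straighter trajectories need fewer integration steps. Rectified flow \cite{liu} obtains them by \emph{reflow}: a trained teacher flow generates pairs of noise and data, and a student is fitted to the segments joining these pairs. In experiments, one such round removes most of the curvature \cite{lee}.

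A theory of this effect has recently emerged. After the sufficient conditions of \cite{bansal}, Wang, Xu, Liu and Zhou \cite{wang} and Pham, Roy, Rinaldo and Sarkar \cite{pham} proved that the second flow is straight for strongly log-concave targets with condition number below $e^{4\pi}$. Pham et al.\ also showed that the constant is sharp. These results concern the exact minimizer of the second regression. To evaluate that minimizer at a point, one must find the segments passing through it. This is an inverse problem, and there is no evident reason for it to be as easy as running the teacher.

\paragraph*{Rectified flows}
Let $X\sim\gamma=\mathcal N(0,I_d)$ and $Y\sim p\propto e^{-V}$ be independent. The first flow has velocity
$v^{(1)}(z,t)=\E[Y-X\mid (1-t)X+tY=z]$. Write $T$ for its time-one map and
\[
H_t(x)=(1-t)x+tT(x)
\]
for the chord map. The second velocity field $v^{(2)}$ minimizes the \emph{reflow loss}
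\[
\cL_V(\hat v)=\E\,\big|T(X)-X-\hat v(H_t(X),t)\big|^2,\qquad t\sim\operatorname{Unif}(0,1).
\]
The minimum value $S(V)$ is the straightness defect of \cite{pham}. We study two questions.

(i) Suppose that the teacher is easy to compute and that $S(V)$ is small. Can an efficient student achieve a small loss?

(ii) Can one tell from data whether $S(V)$ is small?

Our answers are as follows.
\begin{enumerate}
\item If the condition number $\kappa$ is at most $e^{4\pi}$, then $v^{(2)}$ is computable in polynomial time (Theorem~\ref{thm:easy}).
\item For every $\kappa>e^{4\pi}$, the answer to (i) is negative. There is an unconditional lower bound of $2^{d^c}$ samples and queries (Theorem~\ref{thm:query}). Assuming one-way functions, there are also small teachers for which no good small student exists (Theorem~\ref{thm:owf}). Thus reflow can be superpolynomially harder than computing the one-step generator $T$ directly.
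\item For every $\kappa>e^{4\pi}$, the answer to (ii) is negative as well (Theorem~\ref{thm:test}).
\item The lower bounds come from one construction (Proposition~\ref{prop:embed}). By a vanishing $C^2$ perturbation of a product potential, it makes $H_t(X)$ reveal a prescribed Boolean function of part of the noise and essentially nothing more.
\end{enumerate}

\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $D$ for the Jacobian. We put $\lambda=\lambda(t)=\log\frac t{1-t}$. For a vector field $W$, let $\dg W=\operatorname{div}W-x\cdot W$, so that $\E[\nabla F\cdot W]=-\E[F\dg W]$ under $\gamma$. The positive constants $c,C$ may change from line to line and depend only on $\kappa$.

\section{Background and Preliminaries}

\subsection{Targets and straightness}
Put $\Gamma=\frac14\log\kappa$. Let $\cV_d(\kappa)$ be the class of $V\in C^\infty(\R^d)$ with $|\nabla V(0)|\le d$ and
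\begin{equation}\label{eq:hess}
e^{-2\Gamma}I\preceq\nabla^2V\preceq e^{2\Gamma}I .
\end{equation}
The symmetric form of \eqref{eq:hess} is only a choice of scale. Indeed, for $s>0$,
\begin{equation}\label{eq:scale}
(1-t)x+tsy=(1-t+ts)\big((1-t')x+t'y\big),\qquad \lambda(t')=\lambda(t)+\log s .
\end{equation}
Hence dilating the target by $s$ replaces $T$ by $sT$, and $H_t$ by a multiple of $H_{t'}$. For a product target, $T$ acts on each factor separately and $S$ is additive.

The coupling $(X,T(X))$ is straight if $S(V)=0$, and $\delta$-approximately straight if $S(V)\le\delta$ \cite[Definitions 1 and 2]{pham}. Since $v^{(2)}$ is a conditional expectation,
\begin{equation}\label{eq:pyth}
\cL_V(\hat v)=S(V)+\E\,\big|(\hat v-v^{(2)})(H_t(X),t)\big|^2 .
\end{equation}
We use the following example, established in the proof of Theorem 4.1 of \cite{pham} (Appendix D there).

\begin{lemma}[Pham, Roy, Rinaldo and Sarkar]\label{lem:pham}
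For every $\kappa'>e^{4\pi}$ there is $V\in C^\infty(\R^3)$ with $mI\preceq\nabla^2V\preceq LI$, $m>0$ and $L/m<\kappa'$, such that $DT$ has real eigenvalues $\ell_1<\ell_2<0<\ell_3$ at some point.
\end{lemma}

\subsection{Models of computation}
A \emph{$Q$-query procedure} is a randomized algorithm that makes at most $Q$ oracle calls. Each call returns either an independent sample of $p$, or the exact pair $(V(y),\nabla V(y))$ at a chosen point. The running time is unrestricted. If the procedure takes $(z,t)$ and returns a velocity, its loss is averaged over its randomness. Calls made during training and during evaluation both count towards $Q$.

Circuits are Boolean and read binary digits of their real inputs. They include neural networks evaluated with polynomially many bits. A sequence $(V_d)$ is \emph{efficiently represented} if, for every $B$, circuits of polynomial size compute $\nabla V_d$ within $d^{-B}$ on the ball of radius $d^B$. One-way functions are understood to be secure against polynomial-size circuits.

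\paragraph*{Related work}
The results on straightness and on limits of reflow in \cite{bansal,chambolle,liu,pham,wang} do not address the cost of computing $v^{(2)}$. Hardness of score estimation is shown in \cite{ckmm,song}. Montanari and Vu \cite{mv} exhibit, under an information--computation gap conjecture, a distribution that is easy to sample but has an intractable diffusion drift. Polynomial lower bounds on the number of score evaluations appear in \cite{xun}. For our targets, sampling and the score at every noise level are computable in polynomial time.

The closest construction is that of Gupta, Jalal, Parulekar, Price and Xun \cite{gupta}, who derive hardness of posterior sampling from one-way functions. We borrow their idea of writing $f(u)$ into the phase of a fine periodic pattern that disappears under smoothing. In their multimodal distribution, $f(u)$ can be read from a data point. Our targets are within $d^{-c}$ of a fixed product law in total variation, so a data point says almost nothing about $f$. The new step is to show that the chord map can amplify this faint signal until it becomes readable. We also use the comparison of injective and lossy functions from \cite{pw}, the commitment idea of \cite{naor}, and a Gr\"onwall comparison of flows as in \cite{cpz}.

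\section{Maximum rotation and tractability}\label{sec:easy}

\subsection{Conditioning of the chord map}
The map $T$ is the heat-flow map of Kim and Milman \cite{km}. Part (a) below follows from standard covariance estimates. Part (b) is a quantitative form of the rotation bound in \cite[Appendix F.1]{pham}.

\begin{lemma}\label{lem:reg}
Assume \eqref{eq:hess}.
\begin{enumerate}[label=(\alph*)]
\item $T$ is a $C^2$ diffeomorphism, and $\|DT\|+\|(DT)^{-1}\|+\|D^2T\|\le C$.
\item Let $\gap(t)=\min\{1,\sqrt{\pi^2+\lambda(t)^2}-\Gamma\}$. If $\gap(t)>0$, then $H_t$ is a bijection and
$|H_t(x)-H_t(\tilde x)|\ge c\gap(t)|x-\tilde x|$.
\end{enumerate}
\end{lemma}

\subsection{Tractability when generating log-concave distributions}
When $\Gamma\le\pi$, the lemma allows us to invert $H_t$ by gradient descent for every $t\ne\frac12$.

\begin{thm}\label{thm:easy}
Fix $\kappa\ge1$, and let $V\in\cV_d(\kappa)$ be given by a gradient oracle.
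\begin{enumerate}[label=(\alph*)]
\item $v^{(1)}(x,t)$ and $T(x)$ can be computed within $\eta$, with probability $1-\eta$, in time polynomial in $d$, $|x|$ and $1/\eta$.
\item If $\kappa\le e^{4\pi}$, there is an algorithm with reflow loss at most $\eta$ that runs in time polynomial in $d$ and $1/\eta$.
\end{enumerate}
For efficiently represented $(V_d)$ and any fixed $B$, polynomial-size circuits therefore approximate $T$ within $d^{-B}$ in $L^2(\gamma)$. If $\kappa\le e^{4\pi}$, they also achieve reflow loss at most $d^{-B}$.
\end{thm}

Both results are proved in Appendix~\ref{app:easy}.

\section{Sharpness of the computational threshold}\label{sec:hard}

Throughout this section, $\kappa>e^{4\pi}$ is fixed.

\subsection{Hiding a function in the chord map}
We first extract from Lemma~\ref{lem:pham} a three-dimensional block whose chord map loses one bit with constant probability.

\begin{lemma}\label{lem:fold}
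There is a law $\mu$ on $\R^3$ satisfying \eqref{eq:hess}, with endpoint map $T_*$ and chord maps $H_{*,t}$, such that $T_*-\mathrm{id}$ is bounded and the following holds. There are an open interval $\mathcal T\subset(0,1)$, a number $p_*>0$ and disjoint closed balls $B_0,B_1$ such that, for $t\in\mathcal T$, the law $\gamma$ is a mixture with one component of weight $p_*$ generated as follows. Draw a point $z$ and an independent fair bit $\iota$, and return the unique $x\in B_\iota$ with $H_{*,t}(x)=z$.
\end{lemma}

A block drawn from this component is called \emph{ambiguous}. We take $n$ independent copies of $\mu$, called the \emph{hidden blocks}, with noise $x'=(x_1,\dots,x_n)$ and displacement $v_*(x')=(T_*(x_l)-x_l)_{l\le n}$. Their defect is of order $n$.

Tile $[-n,n)^3$ by cubes of side $1/n$, and let $\mathcal U$ be the set of $n$-tuples of cubes. Let $u(x')\in\mathcal U$ record the cube containing each $T_*(x_l)$, or a fixed corner cube if there is none. The next result adds further coordinates $x''$, in which the chord map displays $f(u(x'))$ for a function $f$ of our choice.

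\begin{prop}\label{prop:embed}
There is an absolute integer $A$ such that the following holds for large $n$, with $d_n=3n+36n^{A+2}$. There are a product potential $\bar V$ with endpoint map $\bar T$, and maps $Z_t^w$ of $\R^{d_n-3n}$ indexed by $w\in\{\pm1\}^{n^2}$, each coordinate of which depends on only one bit of $w$. For every $f:\mathcal U\to\{\pm1\}^{n^2}$ there is $V_f\in\cV_{d_n}(\kappa)$, with endpoint map $T_f$, such that:
\begin{enumerate}[label=(\alph*)]
\item $T_f-\bar T$, $V_f-\bar V$ and the first two derivatives of $V_f-\bar V$ are bounded by $C/n$. The pair $(V_f(y),\nabla V_f(y))$ depends on $f$ only through one value $f(u)$, with $u$ determined by $y$. If $f$ has circuits of size polynomial in $n$, then $V_f$ is efficiently represented.
\item If $k\ge0$ and $f(u)$ determines $u_{k+1},\dots,u_n$, then $S(V_f)\le C(k+1/n)$.
\item Every measurable $\hat v$ satisfies $\cL_{V_f}(\hat v)\ge c\,\widetilde\cL_f(\hat v)-C$, where
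\[
\widetilde\cL_f(\hat v)=\E\,\Big|v_*(X')-\hat v'\Big(H_{*,t}(X_1),\dots,H_{*,t}(X_n),\,Z_t^{f(u(X'))}(X''),\,t\Big)\Big|^2 .
\]
Here $\hat v'$ consists of the first $3n$ coordinates of $\hat v$, each clipped to a fixed interval containing the range of the coordinates of $v_*$.
\end{enumerate}
\end{prop}

We call $\widetilde\cL_f$ the \emph{ideal loss}. Its integrand is at most $Cn$. Part (b) says that $f(u)$ can be read from $H_t(X)$. Part (c) says that the added coordinates give no other help.

The proof, in Appendix~\ref{app:embed}, has three ingredients. First, we deform the Gaussian towards $\mu$ and stop just before the chord map folds. The resulting \emph{amplifier} is straight, but its interpolant has polynomially large Fisher information. Second, we put ripples whose signs are the bits of $f(u)$ on many dilated amplifiers. The ripples are too weak to affect the condition number, yet the interpolant reveals their signs. Third, the ripples are so fine that the teacher feels them only after $u$ has been determined. This prevents any other value of $f$ from leaking into $T_f(x)$.

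\subsection{Hardness with oracle access}
A random injective $f$ makes the coupling almost straight, but a student must invert $f$ to benefit from this.

\begin{thm}\label{thm:query}
There is an absolute constant $c_0>0$ such that the following holds for every $\kappa>e^{4\pi}$ and all large $d$. There is a distribution on $\cV_d(\kappa)$ under which $S(V)\le d^{-c_0}$ always, while every $2^{d^{c_0}}$-query procedure has expected reflow loss at least $d^{c_0}$.
\end{thm}

Together with Theorem~\ref{thm:easy} and \eqref{eq:pyth}, this gives a dichotomy: \emph{$v^{(2)}$ can be approximated throughout $\cV_d(\kappa)$ with polynomially many queries if and only if $\kappa\le e^{4\pi}$.} By Theorem~\ref{thm:easy}(a), the lower bound covers the usual training procedure, which generates pairs from a teacher of inverse polynomial accuracy and then fits an arbitrary model.

\subsection{Hardness for efficiently represented data}
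The obstruction persists when the potential has a short description and training time is unlimited.

\begin{thm}\label{thm:owf}
Assume that one-way functions exist. For every $\kappa>e^{4\pi}$ and $\eta\in(0,1)$, there is an efficiently represented sequence $V_d\in\cV_d(\kappa)$ such that every family of polynomial-size circuits $\hat v_d$ satisfies
\[
\cL_{V_d}(\hat v_d)\ge d^{1-\eta}+d^{c_0\eta}S(V_d)\qquad\text{for all large }d .
\]
In particular, the mean squared distance from $\hat v_d$ to $v^{(2)}$ is at least $d^{1-\eta}$.
\end{thm}

For these targets the zero field has loss $O(d)$, so the exponent $1-\eta$ is essentially optimal. The proofs are in Appendix~\ref{app:hard}.

\section{Approximate straightness and choosing the number of rectification steps}

Pham et al.\ \cite{pham} choose the number of rounds by estimating the curvature of a flow that has already been trained. It would be preferable to estimate $S(V)$ before paying for the second round. For $\kappa\le e^{4\pi}$ there is nothing to estimate, since $S(V)=0$. Above the threshold, even a very coarse estimate is infeasible.

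\begin{thm}\label{thm:test}
Let $\kappa>e^{4\pi}$ and let $d$ be large. No $2^{d^{c_0}}$-query procedure distinguishes $S(V)\le d^{-c_0}$ from $S(V)\ge d^{c_0}$ with success probability at least $2/3$ for all such $V\in\cV_d(\kappa)$.
\end{thm}

Thus, when the reflow loss stalls at a large value, it is in general infeasible to tell whether the chords really cross or the student has failed to separate them. The proof is in Appendix~\ref{app:hard}.

\section{Conclusion}

The constant $e^{4\pi}$ separates tractable from intractable reflow on a class of targets where the teacher is always tractable. Our lower bounds are worst-case statements with a very small exponent $c_0$. They concern the reflow objective, and they do not say that a student with large loss must produce poor samples. The hard couplings of Theorem~\ref{thm:query} have vanishing defect, but we do not claim that they are exactly straight. Whether an exactly straight coupling can be equally hard remains open.

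\appendix
\section*{Appendix}

\section{Proof of the results in Section~\ref{sec:easy}}\label{app:easy}

Put $U=V-|y|^2/2$. Divide the first flow by $\sqrt{t^2+(1-t)^2}$, and use the time $a=t/\sqrt{t^2+(1-t)^2}$, with $\sigma=\sqrt{1-a^2}$. The rescaled flow $q_a$ satisfies $q_0=\mathrm{id}$ and $q_1=T$, and $q_a(X)$ has the law of $aY+\sigma X$. Let
\[
\Pi_{a,q}(dy)\propto\exp\big(-U(y)-|y-aq|^2/2\sigma^2\big)\,dy
\]
be the law of $Y$ given $aY+\sigma X=q$. We write $\Pi F$ for the mean of $F$ under this law. The drift of $q_a$ is the conditional mean of $Y-(a/\sigma)X$. By integration by parts, it equals
\begin{equation}\label{eq:drift}
b_a(q)=\frac{\Pi Y-aq}{\sigma^2}=-\Pi\nabla U=\frac1a\nabla_q\log\E\, e^{-U(aq+\sigma X)} .
\end{equation}
In particular, multiplying the target density by $G>0$ adds $a^{-1}\nabla_q\log\Pi G$ to the drift.

The potential of $\Pi$ has Hessian $\nabla^2V+a^2\sigma^{-2}I\succeq c\sigma^{-2}I$. Hence centered $1$-Lipschitz functions are sub-Gaussian at scale $C\sigma$ under $\Pi$. Also $\nabla_q\Pi F=a\sigma^{-2}\Cov_\Pi(F,Y)$, so
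\begin{equation}\label{eq:semi}
[F]:=|\Pi F|+a^{-1}|\nabla_q\Pi F|\le C\sigma^{-1}(\Pi F^2)^{1/2}.
\end{equation}
We shall often use that $\int_0^1\sigma^{-1}da<\infty$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:reg}.}
By \eqref{eq:drift}, $Db_a=a\sigma^{-2}(\sigma^{-2}\Cov_\Pi(Y)-I)$. With $m=e^{-2\Gamma}$ and $L=e^{2\Gamma}$, the Cram\'er--Rao and Brascamp--Lieb inequalities give
\[
\frac{a(1-L)}{L\sigma^2+a^2}I\preceq Db_a\preceq\frac{a(1-m)}{m\sigma^2+a^2}I .
\]
Write these bounds as $(\mathfrak c_a\mp\rho_a)I$. They are bounded by $C$, and $\int_0^1\mathfrak c_a\,da=0$, $\int_0^1\rho_a\,da=\Gamma$. Next, $D^2b_a$ is $-a^2\sigma^{-4}$ times the centered third moment of $(\nabla U(Y),Y,Y)$. In any three unit directions, this moment is $O(\sigma^3)$ by H\"older's inequality. So $\|D^2b_a\|\le C/\sigma$, and Gr\"onwall's inequality gives (a).

For (b), the difference $u_a=q_a(x)-q_a(\tilde x)$ solves $\dot u=A_au$, where $A_a$ is an average of values of $Db_a$. With $e=u/|u|$, we have $\dot e=(I-ee^\top)A_ae$ and
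\begin{equation}\label{eq:speed}
|\dot e|^2+\Big(\frac d{da}\log|u|-\mathfrak c_a\Big)^2=|(A_a-\mathfrak c_aI)e|^2\le\rho_a^2 .
\end{equation}
Let $\zeta=\log(|u_1|/|u_0|)+i\operatorname{Angle}(u_0,u_1)$. Minkowski's inequality gives $|\zeta|\le\Gamma$. Moreover,
\[
\frac{|H_t(x)-H_t(\tilde x)|}{|x-\tilde x|}=|1-t+te^\zeta|=(1-t)\,|1-e^{\zeta+\lambda-i\pi}| .
\]
If $|\lambda|>\Gamma+1$, one term of $1-t+te^\zeta$ is more than twice the other in modulus, and the ratio is at least $c$. Otherwise $\zeta+\lambda-i\pi$ is bounded, has imaginary part in $[-\pi,0]$, and has modulus at least $\gap(t)$. The lower bound follows. The image of $H_t$ is then open and closed, so $H_t$ is onto. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:easy}.}
(a) Under $\Pi$, the potential of $(Y-aq)/\sigma$ satisfies \eqref{eq:hess}. For such a law, Langevin Monte Carlo reaches any inverse polynomial accuracy in $W_2$ in polynomial time, and it tolerates sufficiently small inverse polynomial gradient errors \cite{dk}. Averaging the Lipschitz function $\nabla U$ over samples therefore estimates $b_a(q)$, and hence $v^{(1)}$. We have $|b_a(q)|\le C(d+|q|)$. Differentiating $-\Pi\nabla U$ in $a$ and using the Poincar\'e inequality gives
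\[
|\partial_ab_a(q)|=\Big|\Cov_\Pi\Big(\nabla U(Y),\ \frac{q\cdot(Y-aq)}{\sigma^2}-\frac{a|Y-aq|^2}{\sigma^4}\Big)\Big|\le\frac{C(d+|q|)}\sigma .
\]
So Euler's method with step $h$ computes $T(x)$ within $Ch(d+|x|)$, plus $C$ times the error in $b$.

(b) Here $\gap(t)\ge c(t-\frac12)^2$. Given $(z,t)$, let $\Phi(x)=\frac12|H_t(x)-z|^2$ and $R=d+|z|$. Then $\Phi(0)\le CR^2$. By Lemma~\ref{lem:reg}, $|\nabla\Phi|^2\ge c\gap(t)^2\Phi$, and $\nabla\Phi$ is $CR$-Lipschitz within unit distance of $\{\Phi\le CR^2\}$. A gradient step of size $c/R$ with gradient error $e$, $|e|\le1$, therefore gives
\[
\Phi_{\rm new}\le\big(1-c\gap(t)^2/R\big)\Phi+C|e|^2/R .
\]
Since $\|D^2T\|\le C$, part (a) and finite differences compute $\nabla\Phi$ to any inverse polynomial accuracy. Starting from $0$, we thus approximate $x=H_t^{-1}(z)$, and then $T(x)-x$, in time polynomial in $R$, $1/\eta$ and $|t-\frac12|^{-1}$.

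Return $0$ if $|z|$ or $|t-\frac12|^{-1}$ exceeds a large polynomial in $d/\eta$. Since $\E|T(X)-X|^4\le Cd^4$, these inputs contribute at most $\eta/2$ to the loss. Clipping the output at a polynomial radius handles the failure probability in (a). For the last assertion, all steps tolerate inverse polynomial errors, and the random bits can be fixed by averaging. \hfill$\square$

\section{Proofs of Lemma~\ref{lem:fold} and Proposition~\ref{prop:embed}}\label{app:embed}

Choose $\Gamma_0>\pi$ so close to $\pi$ that, with $\lambda_0=2\sqrt{\Gamma_0^2-\pi^2}$,
\begin{equation}\label{eq:G0}
\Gamma_0+2\lambda_0<\Gamma,\qquad \Gamma_0\Big(1-e^{-2\Gamma_0}\big(1-\tfrac{\sqrt3}2\big)\Big)<\pi .
\end{equation}
For a target satisfying \eqref{eq:hess} with $\Gamma_0$ in place of $\Gamma$, Lemma~\ref{lem:reg}(b) shows that
\begin{equation}\label{eq:window}
H_t^{-1}\text{ exists and is $C$-Lipschitz whenever }|\lambda(t)|\ge\tfrac34\lambda_0 .
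\end{equation}

\subsection{Proof of Lemma~\ref{lem:fold}}
Take $V$ from Lemma~\ref{lem:pham} with $\kappa'=e^{4\Gamma_0}$, and dilate so that $mL=1$. At the point $x_*$ given there, $\det DH_{t_*}(x_*)<0$ for some $t_*\in(0,1)$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $U_R=\chi(R^{-1}\log|y|)\,U$. As $U$ grows at most quadratically and $\nabla U$ at most linearly, $\nabla^2U_R=\chi\nabla^2U+O(1/R)$. So $|y|^2/2+U_R$ satisfies \eqref{eq:hess} with $\Gamma_0$ for large $R$. By dominated convergence, its drift and the Jacobian of its drift converge pointwise to those of $V$ for $a<1$. The uniform bounds in the proof of Lemma~\ref{lem:reg} and Gr\"onwall's inequality then give convergence of $DT(x_*)$.

Fix $R$ so large that the determinant is still negative. Put $U_*=U_R\in C_c^\infty(\R^3)$ and $\mu\propto e^{-U_*}\gamma$. By \eqref{eq:drift}, $T_*-\mathrm{id}$ is bounded. Hence $H_{*,t_*}$ is proper and has degree one. By Sard's theorem, it has a regular value with a preimage of negative Jacobian determinant. Since the degree is one, this value has a second preimage. Let $B_0,B_1$ be small disjoint balls around the two preimages. For $t$ near $t_*$, the map $H_{*,t}$ is a diffeomorphism on each ball, and both images contain a fixed ball $B$. The images of $\gamma|_{B_0}$ and $\gamma|_{B_1}$ both dominate a fixed multiple of Lebesgue measure on $B$. Taking $z$ uniform on $B$ proves the lemma. \hfill$\square$

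\subsection{The amplifier}
For $\theta\in[0,1]$, let $g=e^{-\theta U_*}$ and $\nu\propto g\gamma$. This law satisfies \eqref{eq:hess} with $\Gamma_0$. Denote its endpoint and chord maps by $T_\circ$ and $H_{\circ,t}$, and put $J_t=DH_{\circ,t}$. Its drift is $\E\nabla g(aq+\sigma X)/\E g(aq+\sigma X)$. Hence $T_\circ-\mathrm{id}$ and all its derivatives in $(x,\theta)$ are bounded. Since $g-1$ has compact support, $DT_\circ(x)\to I$ as $|x|\to\infty$, uniformly in $\theta$.

The function $\theta\mapsto\inf_{x,t}\det J_t(x)$ is continuous, equals $1$ at $\theta=0$, and is negative at $\theta=1$. Given a small $r>0$, fix $\theta$ with
\[
\inf_{x,t}\det J_t(x)=r^2 .
\]
Every $H_{\circ,t}$ is then a proper local diffeomorphism of $\R^3$, and hence a diffeomorphism. The derivatives of its inverse of any fixed order are bounded by $r^{-O(1)}$. For $\omega\ge1$, define
\[
\alpha_t=\big(\dg(J_t^{-1}e_i)\big)_{i\le3},\qquad
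\cI(\lambda(t))=\E\big[\omega^{-2}|\alpha_t(X)|^2+\|J_t(X)^{-1}\|^2\big],\qquad
K=\int_{-\lambda_0}^{\lambda_0}\cI(\lambda)\,d\lambda .
\]
The function $\cI$ and its Lipschitz constant are bounded by $r^{-O(1)}$. By \eqref{eq:window}, $\cI(\lambda)\le C$ for $|\lambda|\ge\lambda_0$. For any vector field $\xi$, the product rule gives
\begin{equation}\label{eq:div}
\dg(J_t^{-1}\xi)=\alpha_t\cdot\xi+\operatorname{tr}(D\xi\,J_t^{-1}) .
\end{equation}

\begin{lemma}\label{lem:amp}
The middle singular value of $J_t(x)$ is at least $c$ for all $x,t$. Moreover, $K\ge c\,\omega^{-2}r^{-1}$.
\end{lemma}

\noindent\textbf{Proof.}
\step{Step 1: At most one direction degenerates.}
By compactness, it suffices to show that no $J_t(x)$, for any $\theta\in[0,1]$, vanishes on a plane. Suppose that one does. Take $u_0$ uniform on the unit circle of that plane, and let $e_a$ be the direction of $Dq_a(x)u_0$. Then $e_1=-e_0$, so $\int_0^1|\dot e_a|\,da\ge\pi$. Also $|\dot e_a|\le\rho_a$, as in \eqref{eq:speed}.

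Consider a symmetric $3\times3$ matrix $A$ with $\|A\|\le1$, and any plane. Let $B$ be the compression of $A$ to the plane and $b$ the off-diagonal block. Then $|b|\le1$ and $\|B\|_F^2+|b|^2\le2$. For $e$ uniform on the unit circle of the plane,
\[
\E\big[|Ae|^2-(e^\top Ae)^2\big]=\tfrac12\big(\|B\|_F^2+|b|^2\big)-\tfrac18\big((\operatorname{tr}B)^2+2\|B\|_F^2\big)\le\tfrac34 .
\]
The condition number of $Dq_a(x)$ is at most $e^{2\Gamma_0}$. So $e_a$ has density at least $e^{-2\Gamma_0}$ relative to the uniform law on its circle. Taking $A=(Db_a-\mathfrak c_aI)/\rho_a$, we obtain
$\E|\dot e_a|\le\rho_a\big(1-e^{-2\Gamma_0}(1-\sqrt3/2)\big)$. Integrating contradicts \eqref{eq:G0}.

\step{Step 2: Lower bound on $K$.}
The infimum $r^2$ is attained at some $(x_0,t_0)$ with $|x_0|\le C$, and $|\lambda(t_0)|\le\frac34\lambda_0$ by \eqref{eq:window}. The gradient of $\det J_t(x)$ in $(x,t)$ vanishes there. Hence $\det J_t(x)\le Cr^2$ when $|t-t_0|\le r$ and $|x-x_0|=O(r)$.

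Fix such a $t$. Choose orthonormal coordinates in the domain and the range in which $J_t(x_0)$ is diagonal with decreasing positive entries. Put
\[
\Theta(x)=\big((H_{\circ,t}(x)-H_{\circ,t}(x_0))_1,\ (H_{\circ,t}(x)-H_{\circ,t}(x_0))_2,\ (x-x_0)_3\big).
\]
By Step 1, $\Theta$ is $C$-bi-Lipschitz with $\det D\Theta\ge c$ on a ball $B$ of radius $c$ around $x_0$. Let $\chi$ be a cutoff supported in $B$ and equal to $1$ on the concentric ball of half the radius. Put $W=\chi J_t^{-1}e_3$. By Cramer's rule,
$D\Theta\,W=\chi\,(\det D\Theta/\det J_t)\,e_3$.

Let $F=F_1(\Theta_1/r,\Theta_2/r)F_2(\Theta_3/r)$, where $F_1\ge0$ is a fixed bump function and $F_2$ is smooth and nondecreasing, rising from $0$ to $1$ on $[0,1]$. Then $\nabla F\cdot W\ge0$, and $\nabla F\cdot W\ge cr^{-3}$ on a set of volume $cr^3$. The part of $B$ where $F\ne0$ has volume at most $Cr^2$. By Cauchy--Schwarz and \eqref{eq:div},
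\[
c\le\E[\nabla F\cdot W]=-\E[F\dg W]\le Cr\,\big(\E[|\alpha_t|^2+\|J_t^{-1}\|^2]\big)^{1/2}.
\]
So $\cI\ge c\,\omega^{-2}r^{-2}$ on a subinterval of $[-\lambda_0,\lambda_0]$ of length at least $r$. \hfill$\square$

\subsection{Ripples}
Let $\mathcal H$ consist of the twelve functions $\cos(\omega e\cdot y)$ and $\sin(\omega e\cdot y)$, where $e$ is one of the six vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$.

\begin{lemma}\label{lem:ripple}
The following hold for large $\omega$ and $h\in\mathcal H$, uniformly in $r$.
\begin{enumerate}[label=(\roman*)]
\item For the dilation of $\nu$ by $s$ with $|\log s|\le2\lambda_0$, the seminorm in \eqref{eq:semi} satisfies $[h(\cdot/s)]\le C_k\,\omega(1+\sigma\omega)^{-k}$ for every $k$.
\item There is a field $\xi_h$ with $\|D^k\xi_h\|\le C_k\omega^{k+1}$ for $k\ge0$ such that, for $|\epsilon|\le\omega^{-3}$, the endpoint map $T^\epsilon$ of the law proportional to $(1+\epsilon h)\nu$ satisfies
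\[
|T^\epsilon-T_\circ-\epsilon\xi_h|\le C\epsilon^2\omega^3,\qquad\|DT^\epsilon-DT_\circ\|\le C|\epsilon|\omega^2 .
\]
\item Put $\varphi_{h,t}=-t\dg(J_t^{-1}\xi_h)$. If $|\lambda(t)|\le3\lambda_0$, then $\sum_{h\in\mathcal H}\E\,\varphi_{h,t}(X)^2\ge c\,\cI(\lambda(t))-C$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
(i) The posterior of $Y/s$ is proportional to $g\cdot\mathcal N(p,\varsigma^2I)$, where $p=asq/(\sigma^2+a^2s^2)$ and $\varsigma^2=\sigma^2/(\sigma^2+a^2s^2)\asymp\sigma^2$. The mean of $e^{i\omega e\cdot y}$ under this law is $e^{i\omega e\cdot p}\psi(p,\varsigma)$, where
\[
\psi(p,\varsigma)=\frac{\E[g(p+\varsigma X)e^{i\varsigma\omega e\cdot X}]}{\E\, g(p+\varsigma X)} .
\]
The denominator is at least $c$. The numerator is the Fourier transform, at $\varsigma\omega e$, of a function whose Schwartz seminorms are uniformly bounded. The same is true of its derivatives in $p$. Hence $\|D_p^l\psi\|\le C_{k,l}(1+\varsigma\omega)^{-k}$, which gives (i).

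(ii) The drift changes by $\epsilon\beta_a/(1+\epsilon\Pi h)$, where $\beta_a=a^{-1}\nabla\Pi h$ satisfies $\|D^k\beta_a\|\le C_k\omega^{k+1}$. Taylor's formula and Gr\"onwall's inequality give (ii), with
\[
\xi_h(x)=\int_0^1Dq_1(x)\,Dq_a(x)^{-1}\beta_a(q_a(x))\,da .
\]

(iii) Extend $\xi_h$ and $\varphi_{h,t}$ linearly to $h=e^{i\omega e\cdot y}$. Then $\beta_a(q)=e^{ia\omega e\cdot q}(i\omega\psi e+\nabla_p\psi)(aq,\sigma)$. The range $a\le\frac12$ contributes less than any power of $1/\omega$ to $\xi_h$ and $D\xi_h$. In the remaining range, substitute $\sigma=v/\omega$, so that $|da|=v\,dv/(a\omega^2)$. For fixed $v$, as $\omega\to\infty$,
\[
\psi\to e^{-v^2/2},\qquad Dq_a\to DT_\circ,\qquad\omega\,(aq_a(x)-T_\circ(x))\to0 ,
\]
uniformly in $\theta$ and in bounded $x$. The bounds on $\psi$ allow dominated convergence. Since $\int_0^\infty ve^{-v^2/2}dv=1$,
\[
\xi_h=\omega^{-1}e^{i\omega e\cdot T_\circ}(ie+o(1)),\qquad D\xi_h=e^{i\omega e\cdot T_\circ}(-ee^\top DT_\circ+o(1)).
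\]
Insert this in \eqref{eq:div} and use $t\,DT_\circ J_t^{-1}=I-(1-t)J_t^{-1}$. We get
\[
|\varphi_{h,t}|=\big|1-(1-t)e^\top J_t^{-1}e-it\omega^{-1}\alpha_t\cdot e\big|+o(1)\big(\omega^{-1}|\alpha_t|+\|J_t^{-1}\|\big).
\]
For any matrix $B$, the sum of $(e^\top Be)^2$ over the six directions is at least $c\|B+B^\top\|^2$. By Lemma~\ref{lem:amp}, $J_t^{-1}$ is within $C$ of a rank-one matrix, and rank-one matrices satisfy $\|B+B^\top\|\ge\|B\|$. Summing squares therefore gives
\[
\sum_{h\in\mathcal H}\varphi_{h,t}^2\ge c\big(\omega^{-2}|\alpha_t|^2+\|J_t^{-1}\|^2\big)-C
\]
on any fixed ball. Outside a large fixed ball, $\|J_t^{-1}\|\le2$ and $|\alpha_t|\le C(1+|x|)$. Taking expectations proves (iii). \hfill$\square$

\subsection{The construction and the proof of part (a)}
Set
\[
\omega=n^6,\quad\delta=n^{-10},\quad r=n^{-41},\quad M=n^A,\quad N=12n^2M,\quad\epsilon=n^2(MK)^{-1/2}.
\]
Lemma~\ref{lem:amp} gives $K\ge cn^{29}$, so
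\begin{equation}\label{eq:budget}
\epsilon^2N=12n^6/K\le Cn^{-23}.
\end{equation}
The letter $P$ denotes bounds of the form $Cn^B$, with $B$ absolute and independent of $A$. Finitely many of them occur, and we fix $A$ so large that $\epsilon P\to0$ and $P/M\to0$ for each. A quantity is \emph{negligible} if it is $O(n^{-B})$ for every $B$, uniformly in $f$. Note that $1/\epsilon$ is polynomially bounded.

There are $N$ amplifier blocks, indexed by $j=(i,h,k)\in[n^2]\times\mathcal H\times[M]$. Block $j$ carries the dilation of $\nu$ by $s_j=\exp(-2\lambda_0+4\lambda_0k/M)$, and the ripple $h_j(y_j)=h(y_j/s_j)$. Let $\bar p\propto e^{-\bar V}$ be the product of $\mu^{\otimes n}$ and these laws. Bars denote objects attached to $\bar p$, and the seminorm $[\,\cdot\,]$ refers from now on to the product posterior $\bar\Pi$. For $w\in\{\pm1\}^{n^2}$, put
\[
R_w(y'')=\prod_{j=(i,h,k)}\big(1+\epsilon w_ih_j(y_j)\big).
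\]
Let $T^w$ be the endpoint map of the product law proportional to $R_w\bar p$, and let $Z_t^w$ be the amplifier part of its chord map.

Identify $u\in\mathcal U$ with a cube in $\R^{3n}$. Let $\chi_u:\R^{3n}\to[0,1]$ be a product of one-dimensional bump functions, supported in the interior of $u$ and equal to $1$ at distance at least $n^{-4}$ from its complement. We can arrange $|\nabla\chi_u|\le Cn^{9/2}$ and $\|\nabla^2\chi_u\|\le Cn^9$. Fix $\tau_0\in C_c^\infty(-2,2)$ with $\tau_0(x)=x$ on $[-1,1]$ and $|\tau_0(x)|\le|x|$. Put $\tau=\delta\tau_0(\cdot/\delta)$ and define
\[
G(y',y'')=1+\sum_{u\in\mathcal U}\chi_u(y')\,\tau\big(R_{f(u)}(y'')-1\big),\qquad V_f=\bar V-\log G .
\]

We have $|G-1|\le2\delta$. Where $|R_w-1|\le2\delta$, \eqref{eq:budget} gives
\[
|\nabla R_w|\le C\epsilon\omega\sqrt N\le Cn^{-11/2},\qquad\|\nabla^2R_w\|\le C(\epsilon^2\omega^2N+\epsilon\omega^2)\le Cn^{-11}.
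\]
The $\chi_u$ have disjoint supports. Therefore
\[
|\nabla G|+\|\nabla^2G\|\le C\big(\delta n^9+n^{9/2}n^{-11/2}+\delta^{-1}n^{-11}\big)\le C/n .
\]
The potential $\bar V$ satisfies \eqref{eq:hess} with $\Gamma_0+2\lambda_0<\Gamma$, and $|\nabla\bar V(0)|\le C\sqrt{d_n}$. So $V_f\in\cV_{d_n}(\kappa)$ for large $n$. The same holds for $\bar V-\log R_w$, since $\epsilon\omega^2\to0$. By \eqref{eq:semi}, the drift $b$ of $V_f$ satisfies $|b-\bar b|\le2[G-1]\le C\delta/\sigma$. Hence
\begin{equation}\label{eq:close}
\sup|T_f-\bar T|\le C\delta .
\end{equation}
At a point $y$, only the cube containing $y'$ contributes to $G$ and $\nabla G$. Apart from $f$, the formula for $V_f$ involves polynomially many real constants and fixed smooth functions of at most three variables. These can be tabulated to any inverse polynomial accuracy in polynomial size, and $\log R_w$ is computed as a sum. This proves (a).

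\subsection{Decoupling the flow}
Define the ideal map $\widetilde T(x)=T^{f(u(x'))}(x)$, and let $\widetilde H_t$ be its chord map. The input to $\hat v'$ in $\widetilde\cL_f$ is exactly $(\widetilde H_t(X),t)$. Let $\Omega_k$ be the set of $x$ for which $(T_*(x_l))_{l\le n}$ lies in a cube of $\mathcal U$, at distance more than $kn^{-4}$ from its complement. Since $\mu\le C\gamma$, we have $\gamma(\Omega_3^c)\le Cn^{-2}$.

\begin{lemma}\label{lem:dec}
There is a negligible $\varrho$ such that the following hold outside a set of Gaussian measure $\varrho$.
\begin{enumerate}[label=(\roman*)]
\item $|(T_f(x)-\bar T(x))_j|\le C\epsilon/\omega$ for every amplifier block $j$.
\item If $x\in\Omega_3$, then $|T_f(x)-\widetilde T(x)|+\|DT_f(x)-D\widetilde T(x)\|<\varrho$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
\step{Step 1: Removing the truncation.}
Put $G^\sharp=1+\sum_u\chi_u(R_{f(u)}-1)$ and $\cE=G-G^\sharp$. Letting $a\to0$ in Lemma~\ref{lem:ripple}(i) shows that the mean of $h_j$ under $\bar p$ is negligible. So the mean of $R_w$ is negligibly far from $1$. Also, $\log R_w$ is a sum of $N$ independent terms bounded by $2\epsilon$, with total mean $O(n^{-23})$. Hoeffding's inequality and \eqref{eq:budget} give $\|R_w\|_{L^4(\bar p)}\le C$ and $\bar p(|R_w-1|>\delta)\le2e^{-cn^3}$. Hence $\|\cE\|_{L^2(\bar p)}$ is negligible.

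Let $q_a$ be the flow of $V_f$. Let $\tilde q_a(x)$ be the flow of $R_w\bar p$ with $w=f(u(x'))$. Relative to the law of $\bar q_a(X)$, the law of $q_a(X)$ has density proportional to $\bar\Pi G$, which is bounded. The hidden part of $\tilde q_a$ coincides with that of $\bar q_a$. Given $X'$, the amplifier part of $\tilde q_a(X)$ has relative density proportional to $\bar\Pi R_w$, which has bounded $L^2$ norm. So in both cases the relative density is bounded in $L^2$. Cauchy--Schwarz and \eqref{eq:semi} show that, along either flow,
\begin{equation}\label{eq:trunc}
\E\int_0^1[\cE]\,da\le C\|\cE\|_{L^2(\bar p)},\quad\text{which is negligible.}
\end{equation}
In the same way, conditionally on $X'$, we have $\E(\bar\Pi R_w^2)^{1/2}\le C$ along $\tilde q_a$.

\step{Step 2: Proof of (i).}
Since $\bar\Pi$ is a product measure,
\begin{equation}\label{eq:prod}
\bar\Pi G^\sharp=1-\sum_u\bar\Pi\chi_u+\sum_u\bar\Pi\chi_u\prod_{j=(i,h,k)}\big(1+\epsilon f(u)_i\bar\Pi h_j\big).
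\end{equation}
Thus $a^{-1}|\nabla_j\bar\Pi G^\sharp|\le2\epsilon[h_j]\,\bar\Pi G^\sharp\le2\epsilon[h_j](2+[\cE])$. It follows that $|(b-\bar b)_j|\le C\epsilon[h_j]+C[\cE]$. By Lemma~\ref{lem:ripple}(i), $\int_0^1[h_j]\,da\le C/\omega$. The field $\bar b_j$ is Lipschitz and depends only on block $j$. So Gr\"onwall's inequality in that block, \eqref{eq:trunc} and Markov's inequality give (i).

\step{Step 3: Comparing the maps.}
Fix $x\in\Omega_2$, and put $u=u(x')$ and $w=f(u)$. Let $b^w$ be the drift of $R_w\bar p$. Then $|b^w-\bar b|\le C\epsilon\omega\sqrt N\le1$, and
\[
b-b^w=\frac{a^{-1}\nabla\bar\Pi(G-R_w)-(b^w-\bar b)\,\bar\Pi(G-R_w)}{\bar\Pi G}.
\]
As $b$ is $C$-Lipschitz, $|T_f(x)-\widetilde T(x)|\le C\int_0^1[G-R_w]\,da$, with the seminorm evaluated along $\tilde q_a(x)$.

Suppose first that $\sigma\ge n^{-5}$. Then $\sigma\omega\ge n$, so every $[h_j]$ is negligible. Hence $\max_{w'}[R_{w'}-1]$ is negligible. So is $[G^\sharp-1]$, by \eqref{eq:prod} and by \eqref{eq:semi} applied in the hidden variables. Thus $[G-R_w]$ exceeds $[\cE]$ by a negligible amount.

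Suppose next that $\sigma<n^{-5}$. In each hidden coordinate the drift is bounded and the endpoint lies in $[-n,n]$. So the posterior mean $a\tilde q_a+\sigma^2\bar b$ in that coordinate is within $Cn\sigma^2$ of the endpoint. Since $x\in\Omega_2$, concentration gives $\bar\Pi(\chi_u\ne1)\le Cne^{-cn^2}$. We have $G-R_w=\cE$ where $\chi_u=1$, and $|G-R_w|\le2+R_w$ elsewhere. The product structure now yields
\[
\bar\Pi(G-R_w)^2\le\bar\Pi\cE^2+Cne^{-cn^2}\,\bar\Pi(2+R_w)^2 .
\]
Combining the two cases with \eqref{eq:semi} and Step 1, we find a negligible $\varsigma>0$ such that $\E[1_{\Omega_2}|T_f-\widetilde T|]\le\varsigma^4$.

\step{Step 4: Comparing the Jacobians.}
The set $\mathcal B=\{x\in\Omega_2:|T_f-\widetilde T|>\varsigma^2\}$ has measure at most $\varsigma^2$. Each translate $\mathcal B-\varsigma e_i$ has measure at most $\varsigma^2+\varsigma$. Take $x\in\Omega_3$ outside these $d_n+1$ sets. The segment from $x$ to $x+\varsigma e_i$ stays in $\Omega_2$, and $u$ is constant on it. By Lemma~\ref{lem:reg}(a), both maps have second derivative at most $C$ there. Taylor's formula gives $|\partial_i(T_f-\widetilde T)(x)|\le C\varsigma$. This proves (ii) with $\varrho\ge Cd_n\varsigma$. \hfill$\square$

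\subsection{Proof of part (b)}
We construct a predictor from $z=H_t(X)$ and $t$. Define $t_j$ by $\lambda(t_j)=\lambda(t)+\log s_j$. By \eqref{eq:scale}, the chord map of $\bar p$ in block $j$ is $(1-t+ts_j)H_{\circ,t_j}$. Let $\hat x_j$ be the preimage of $z_j$ under this map. Since $P/M\to0$, comparison with a Riemann integral gives, for fixed $(i,h)$,
\begin{equation}\label{eq:riem}
\frac1M\sum_{k\le M}\cI(\lambda(t_j))\le CK\ \text{ for all }t,\qquad
\frac1M\sum_{k\le M}\cI(\lambda(t_j))\ge cK\ \text{ if }|\lambda(t)|\le\lambda_0 .
\end{equation}

\step{Step 1: The amplifier blocks.}
In block $j$ we predict $s_jT_\circ(\hat x_j)-\hat x_j$. The inverse chord map has second derivative at most $P$. So, on the event of Lemma~\ref{lem:dec}(i), the error in this block is at most $C(\epsilon/\omega)\|J_{t_j}(X_j)^{-1}\|$. Off that event, the error is polynomially bounded by \eqref{eq:close}. By \eqref{eq:riem} and \eqref{eq:budget}, the total loss in these blocks is at most $C\epsilon^2\omega^{-2}NK\le Cn^{-6}$, up to a negligible term.

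\step{Step 2: Reading $f(u)$.}
Let $|\lambda(t)|\le\lambda_0$, and fix a bit $i$. With sums over the $12M$ blocks $j=(i,h,k)$, put
\[
\varphi_j=\varphi_{h,t_j},\qquad\Sigma_i=\sum_j\varphi_j(\hat x_j),\qquad\Lambda=\sum_j\E\,\varphi_j(X_j)^2 .
\]
Lemma~\ref{lem:ripple}(iii) and \eqref{eq:riem} give $\Lambda\ge cMK$.

Suppose first that $z=\widetilde H_t(X)$, and condition on $X'$, which fixes $w=f(u(X'))$. The $\hat x_j$ are then independent. By Lemma~\ref{lem:ripple}(ii),
\[
\hat x_j=X_j+\epsilon w_iW_j(X_j)+O(\epsilon^2P),\qquad W_j=t_jJ_{t_j}^{-1}\xi_h .
\]
Since $\varphi_j=-\dg W_j$, we have $\E\varphi_j=0$ and $\E[\nabla\varphi_j\cdot W_j]=\E\varphi_j^2$. The function $\varphi_j$ and its first two derivatives are bounded by $P(1+|x|)$. Taylor's formula therefore gives
\[
\E[w_i\Sigma_i]=\epsilon\big(\Lambda+O(M\epsilon P)\big),\qquad\operatorname{Var}\Sigma_i\le\Lambda+O(M\epsilon P).
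\]
Here $\epsilon^2\Lambda\ge cn^4$. By Chebyshev's inequality, $w_i\Sigma_i\ge1$ except with probability $Cn^{-4}$.

By Lemma~\ref{lem:dec}(ii), replacing $\widetilde H_t(X)$ by $H_t(X)$ changes all the $\Sigma_i$ negligibly, except with probability $Cn^{-2}$. A union bound over the $n^2$ bits shows that $(\operatorname{sign}\Sigma_i)_i=f(u(X'))$ and $X\in\Omega_3$ with probability at least $1-Cn^{-2}$.

\step{Step 3: The hidden blocks.}
If $|\lambda(t)|>\lambda_0$, we invert $H_{*,t}$ in each block and predict the corresponding displacement. By \eqref{eq:window} and \eqref{eq:close}, the loss is at most $C\delta^2$.

Otherwise we recover $u_{k+1},\dots,u_n$ from the decoded word. In block $l>k$ we predict $y_l-T_*^{-1}(y_l)$, where $y_l$ is the center of $u_l$. We predict $0$ in the first $k$ blocks, and also whenever the decoded word is not a value of $f$. On the event of Step 2, the squared error is at most $C(k+n\cdot n^{-2})$. It is always at most $Cn$. Hence $S(V_f)\le C(k+1/n)$. \hfill$\square$

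\subsection{Proof of part (c)}
A predictor may be very irregular, so closeness of the maps is not enough. We compare the laws of the two inputs by a change of variables.

For fixed $x_l$, the determinant $\det DH_{*,t}(x_l)$ is a polynomial in $t$ of degree at most three, with value $1$ at $t=0$. By the Remez inequality, its modulus is at most $n^{-6}$ on a set of times of measure at most $Cn^{-2}$. In the amplifier blocks, the inverse of $D\widetilde H_t$ is bounded by $Cr^{-2}$, by Lemma~\ref{lem:ripple}(ii). Let $\mathcal G_t$ be the open set of $x\in\Omega_3$ that satisfy the inequality of Lemma~\ref{lem:dec}(ii), together with $|x|<d_n$ and $\|D\widetilde H_t(x)^{-1}\|<P$. For a suitable $P$, we have $X\in\mathcal G_t$ with probability at least $1-C/n$.

Let $x\in\mathcal G_t$. Both $H_t$ and $\widetilde H_t$ have second derivative at most $C$ on $B(x,c/P)$. Hence both are injective on this ball, with inverse Jacobians bounded by $4P$. By the inverse function theorem, the ball contains a unique point $\Psi(x)$ with
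\[
H_t(\Psi(x))=\widetilde H_t(x),\qquad\text{and}\qquad|\Psi(x)-x|\le4P\varrho .
\]
The map $\Psi$ is $C^1$, and $D\Psi=DH_t(\Psi)^{-1}D\widetilde H_t$ is negligibly far from $I$. If $\Psi(x)=\Psi(\tilde x)$, then $|x-\tilde x|\le8P\varrho$ and $\widetilde H_t(x)=\widetilde H_t(\tilde x)$, so $x=\tilde x$. Thus $\Psi$ is injective. Since $d_n$ is polynomial in $n$, we also have $\gamma(\Psi(x))\det D\Psi(x)\ge\gamma(x)/2$.

Clipping does not increase the distance to $v_*$. By \eqref{eq:close} and the change of variables $\Psi$,
\begin{align*}
2\cL_{V_f}(\hat v)+1&\ge\E\,\big|v_*(X')-\hat v'(H_t(X),t)\big|^2\\
&\ge\tfrac12\E\Big[1_{\mathcal G_t}(X)\,\big|v_*(\Psi(X)')-\hat v'(\widetilde H_t(X),t)\big|^2\Big]
\ge\tfrac14\widetilde\cL_f(\hat v)-C .
\end{align*}
The last step uses that $v_*$ is Lipschitz and that the integrand of $\widetilde\cL_f$ is at most $Cn$. This completes the proof of Proposition~\ref{prop:embed}. \hfill$\square$

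\section{Proofs of Theorems~\ref{thm:query}, \ref{thm:owf} and \ref{thm:test}}\label{app:hard}

We take $c_0=1/(3(A+2))$. Adding independent standard Gaussian coordinates leaves $S$ unchanged and only supplies a predictor with independent randomness. We use this to reach any dimension $d$.

\begin{lemma}\label{lem:few}
Let $t\in\mathcal T$. Suppose that a predictor sees $(H_{*,t}(X_l))_{l\le n}$, independent randomness, and a function of $X'$ with at most $2^{\sqrt n}$ values. For large $n$, its mean squared error for $v_*(X')$ on the blocks $l>\sqrt n$ is at least $cn$.
\end{lemma}

\noindent\textbf{Proof.}
Generate the blocks as in Lemma~\ref{lem:fold}, and condition on everything except the fair bits. With probability at least $\frac12$, at least $p_*n/2$ of the blocks $l>\sqrt n$ are ambiguous. The prediction now ranges over at most $2^{\sqrt n}$ fixed vectors. In an ambiguous block the displacement is $(z-X_l)/t$, and its two possible values are at least $\operatorname{dist}(B_0,B_1)$ apart. So a fixed vector errs by at least half this distance with probability at least $\frac12$, independently over the ambiguous blocks. By Hoeffding's inequality and a union bound, all the vectors err in at least a quarter of these blocks, except with probability $2^{\sqrt n}e^{-cn}$. \hfill$\square$

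\medskip\noindent\textbf{Proof of Theorems~\ref{thm:query} and \ref{thm:test}.}
Let $n$ be maximal with $d_n\le d$, so that $d^{c_0}\asymp n^{1/3}$. Put $Q=2^{d^{c_0}}$ and $k=\lfloor\sqrt n\rfloor$. We compare two random choices of $f$. A \emph{uniform} $f$ has independent uniform values. A \emph{lossy} $f$ is the composition of independent uniform maps $\mathcal U\to\{0,1\}^k\to\{\pm1\}^{n^2}$. Until two queried arguments collide under the inner map, the answers have the same law in both cases. So an experiment with $O(Q)$ queries to $f$ has outcomes within $O(Q^22^{-k})=o(1)$ in total variation under the two choices.

By Proposition~\ref{prop:embed}(a), a query to $V_f$ costs one query to $f$. A sample is obtained by proposing from $\bar p$ and accepting with probability $G/2\ge1/3$, at one query per proposal. Hence a $Q$-query procedure can be simulated with $10Q$ queries to $f$, except with probability $o(1)$.

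Since $|\mathcal U|=(2n^2)^{3n}$, a uniform $f$ is injective except with probability $|\mathcal U|^22^{-n^2}=o(1)$. For injective $f$, Proposition~\ref{prop:embed}(b) gives $S(V_f)\le C/n\le d^{-c_0}$. For lossy $f$, Lemma~\ref{lem:few} shows that every predictor has ideal loss at least $cn$. Proposition~\ref{prop:embed}(c) then gives $S(V_f)\ge cn\ge d^{c_0}$. This proves Theorem~\ref{thm:test}.

For Theorem~\ref{thm:query}, consider the following experiment. Draw $(X,t)$, query $f(u(X'))$, form $\widetilde H_t(X)$, run the procedure on it, and record the integrand of $\widetilde\cL_f$. This uses only one additional query, and the outcome lies in $[0,Cn]$. Its mean is at least $cn$ for lossy $f$. So its mean is at least $cn-o(n)$ for a uniform $f$ conditioned to be injective. Apply Proposition~\ref{prop:embed}(c) for each $f$ and each value of the coins and samples of the procedure. The expected reflow loss is then at least $cn\ge d^{c_0}$. \hfill$\square$

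\medskip\noindent\textbf{Proof of Theorem~\ref{thm:owf}.}
Identify signs with bits, and put $m=\lfloor n^{1/4}\rfloor$ and $k=m^2$. By \cite{hill}, one-way functions give a polynomial-time generator $\mathsf G:\{0,1\}^m\to\{0,1\}^{n^2}$ such that, for every $B$, circuits of size $n^B$ distinguish its output on a uniform key from a uniform string with advantage $o(1)$.

\step{Step 1: The function.}
Split the first $k$ blocks into $m$ groups of size $m$. Let the $i$th bit of $\operatorname{key}(u)$ be the parity of the number of $l$ in group $i$ for which $u_l$ meets $T_*(B_1)$. Encode $(u_{k+1},\dots,u_n)$ by a string $u_{>k}$ of $O(n\log n)$ bits. Choose a matrix $\mathsf E$ over $\mathbb F_2$ with $\mathsf Ex\ne\mathsf G(s)\oplus\mathsf G(s')$ for all $x\ne0$ and all $s,s'$. A random matrix fails with probability at most $2^{O(n\log n)-n^2}$, so one exists. Put
\[
f(u)=\mathsf G(\operatorname{key}(u))\oplus\mathsf Eu_{>k}.
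\]
This function has polynomial-size circuits, and $f(u)$ determines $u_{>k}$. By Proposition~\ref{prop:embed}(a) and (b), $V_f$ is efficiently represented and $S(V_f)\le C\sqrt n$.

\step{Step 2: Small circuits have large loss.}
Fix $B$, a circuit $\hat v$ of size at most $n^B$, and $t\in\mathcal T$. Condition on $X''$ and on all the randomness of the hidden blocks, except the fair bits of the ambiguous blocks among the first $k$. With probability at least $1-m(1-p_*)^m$, every group contains an ambiguous block. For large $n$, no cube meets both $T_*(B_0)$ and $T_*(B_1)$. So on this event the key is conditionally uniform.

The conditioning fixes the hidden part of $\widetilde H_t(X)$, the string $u_{>k}$, and the displacements of the blocks $l>k$. Each amplifier coordinate takes one of two fixed values, according to one bit of $f(u)$. Hardwire polynomially many digits of all these numbers. This gives a polynomial-size circuit that computes, from $\mathsf G(\operatorname{key})$, the squared error of $\hat v'$ on the blocks $l>\sqrt n$ to within $1$.

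This error lies in $[0,Cn]$. Replacing $\mathsf G(\operatorname{key})$ by an independent uniform string therefore changes its mean by $o(n)$, uniformly in the circuit, in $t$ and in the conditioning. After the replacement, the amplifier coordinates are independent of $X'$, and Lemma~\ref{lem:few} applies. Hence $\widetilde\cL_f(\hat v)\ge cn$. By Proposition~\ref{prop:embed}(c), $\cL_{V_f}(\hat v)\ge cn$ for all circuits of size at most $n^B$, once $n$ is large.

\step{Step 3: Tensorization.}
Take $n=\lfloor d^{\eta/(A+2)}\rfloor$. Let $V_d$ be the potential of $\lfloor d/d_n\rfloor\asymp d^{1-\eta}$ independent copies of this target, padded with Gaussian coordinates. Then $S(V_d)\le Cd^{1-\eta}\sqrt n$. A circuit of size polynomial in $d$ has size polynomial in $n$, and fixing its inputs outside one copy does not enlarge it. Applying Step 2 to each copy gives $\cL_{V_d}(\hat v_d)\ge cd^{1-\eta}n$. Since $d^{c_0\eta}\asymp n^{1/3}$, this exceeds $d^{1-\eta}+d^{c_0\eta}S(V_d)$ for large $d$. \hfill$\square$

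\end{document}
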